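# Optimal Tradeoffs Between Time, Accuracy and Privacy in Smooth Convex Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to constant factors, how many gradients a differentially private optimizer needs to minimize an average of $n$ sufficiently smooth convex losses in dimension $d$. Let $\Delta=\min\{d,\log\frac{e^\epsilon-1}{\delta}\}$. We show that an $(\epsilon,\delta)$-DP optimizer with excess risk $\alpha$ and $s\le n$ expected queries must satisfy

$$\alpha\, s\,\log\Big(1+\frac{(e^\epsilon-1)n}{s}\Big)=\Omega\big(\sqrt{d\Delta}\big).$$

The optimizer may be adaptive and $\epsilon$ is arbitrary. The parameter $\delta$ ranges from $0$ up to order $\min\{1,\epsilon,1/(n\alpha^2)\}$. A single algorithm, which takes no privacy parameters as input, matches the bound for all such $(\epsilon,\delta)$ at once.

For $\epsilon\le1$ the gradient complexity is therefore $\Theta\big(\min\{n,\alpha^{-2}\}+\frac{\sqrt{d\Delta}}{\alpha\log(\alpha/\alpha^*)}\big)$, where $\alpha^*=\sqrt{d\Delta}/(n\epsilon)$. This closes the gap between the bounds of Menart and Nikolov for smooth losses, and shows that neither is tight in general. Under pure privacy it improves their lower bound by a factor of nearly $\sqrt d$. We also obtain tight bounds for zCDP, where the privacy parameter has a polynomial cost in time, and the minimax risk for $\delta\gg1/n$. The proof uses a two-level fingerprinting distribution.

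## 1 Introduction

In private empirical risk minimization, we are given convex losses $\ell_1,\dots,\ell_n$, one per individual. We must approximately minimize $\mathcal L(w)=\frac1n\sum_i\ell_i(w)$ under differential privacy (DP). The best possible excess risk is well understood for small $\delta$ [BST14, SU16]. Lower bounds on the time needed to reach a given risk are much more recent.

Menart and Nikolov [MN25, Section 4] proved such a bound for arbitrary private optimizers. For smooth, $1$-Lipschitz losses on the unit ball and $\delta\le 1/(16nd)$, they place the number of gradient queries between

$$\Omega\Big(\frac{\sqrt d}{\alpha\sqrt{\log(1/\delta)}}+\min\{n,\alpha^{-2}\}\Big)\qquad\text{and}\qquad O\Big(\frac{\sqrt{d\log(1/\delta)}}{\alpha}+\alpha^{-2}\Big).$$

These bounds move in opposite directions as $\delta$ decreases, and the lower bound's private term never exceeds $\sqrt d/\alpha$. Neither involves $\epsilon$, which led Menart and Nikolov to observe that stronger privacy is free in running time at a fixed accuracy. We ask how far their lower bound can be raised, and what stronger privacy does cost.

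**Subsampling.** The usual way to be both fast and private is to run a private mechanism on $s$ random records. By amplification, this mechanism only needs privacy parameter

$$\epsilon_s:=\log\Big(1+\frac{(e^\epsilon-1)n}{s}\Big).$$

It can then estimate a mean with added noise of norm about $\sqrt{d\Delta}/(s\epsilon_s)$.

A general optimizer has more freedom. It can choose when to stop based on what it has seen. It can occasionally read the whole dataset. As [MN25] point out, it need not be private with respect to the records it reads. We show that this freedom is worth only a constant factor.

### 1.1 Results

**The tradeoff.** Theorem 1 shows that $\alpha s\epsilon_s=\Omega(\sqrt{d\Delta})$ is necessary, already for linear losses. Theorem 2 shows that this condition, together with the non-private requirement $s=\Omega(\min\{n,\alpha^{-2}\})$, is sufficient. Some cases are listed below, with the non-private term omitted. The first three take $\epsilon=1$.

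| Regime | Gradient complexity | Comparison with [MN25] |
|---|---|---|
| $\delta=n^{-3}$, $d\ge\log n$, $\alpha=C\alpha^*$ | $\Theta(\sqrt{d\log n}/\alpha)$ | lower bound raised by $\log n$ |
| $\delta=n^{-3}$, $d\ge\log n$, $\alpha=n^{\Omega(1)}\alpha^*$ | $\Theta(\sqrt{d/\log n}/\alpha)$ | upper bound lowered by $\log n$ |
| $\delta=0$ | $\Theta\big(d/(\alpha\log(\alpha/\alpha^*))\big)$ | lower bound raised by $\tilde\Omega(\sqrt d)$ |
| $\rho$-zCDP (Corollary 9) | $\Theta(\sqrt{d/\rho}/\alpha)$ | lower bound raised by $\Omega(1/\sqrt\rho)$ |

The lower bounds apply to every class containing the linear losses. The upper bounds allow smoothness up to $1/\alpha$ when $n\gtrsim\alpha^{-2}$. For smaller $n$ they allow smoothness of order $\alpha$, which is the order used in the lower bound of [MN25]. We do not claim tightness for other losses, and we have not optimized constants.

**One algorithm for all privacy parameters.** Our algorithm depends only on the time and accuracy budgets. With constant-factor slack in these two budgets, it satisfies every guarantee $(\epsilon,\delta)$ in our range that any competitor satisfies (Corollary 3). There is no loss in $\epsilon$ or $\delta$.

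**Large $\delta$.** The lower bound holds until $\delta$ reaches order $1/(n\alpha^2)$, where privacy becomes free. Taking $s=n$, we find that the minimax risk of linear optimization and mean estimation is $\Theta(\min\{1,\alpha^*,1/\sqrt{n\delta}\})$ (Corollary 10).

### 1.2 Techniques

Fingerprinting arguments show that an accurate output is correlated with the input records. Steinke and Ullman [SU16] obtain the extra factor $\sqrt{\log(1/\delta)}$ by repeating each record and applying group privacy. Two obstacles arise when the algorithm reads only a small part of its input.

First, the groups are too large for group privacy to say anything. We handle this by charging only for the members that are read. A run that reads $k$ members of a group also occurs on the dataset in which the other members are erased. Each member read then costs about $\epsilon+\log(n/s)$, and the remaining members cost nothing (Lemma 5).

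Second, the number of members read is random. Some groups are read much more often than average. A private algorithm may publish a repeated record once it has seen enough copies, and a few published records can already give an accurate answer. So exact repetition can make the instance easy.

We use noisy repetition instead. Each record is built from a global signal, a vector shared with its cluster, and a vector of its own. A Gaussian identity equates the output's correlation with a cluster vector to the sum of its correlations with the individual vectors read from that cluster. Privacy of single records bounds this sum even when group privacy fails. An oversampled cluster therefore contributes only in proportion to the number of its members that were read, which has an exponential tail.

### 1.3 Related work

The closest work is [MN25], whose model of expected running time we use. Their results on non-smooth losses and proxy oracles play no role here. Blocki, Fichtenberger, Grigorescu and Mukherjee [BFGM24] give a variant of one-way marginals for which private algorithms must read nearly all of the input. They focus on datasets of about the smallest size at which privacy is possible, and their bound is tight up to a logarithmic factor. Lower bounds on the space used by private algorithms appear in [DSWZ23, ELM26].

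Lower bounds on dataset size come from packing [HT10], fingerprinting [BUV14, DSSUV15] and, recently, data processing inequalities [DPI26]. The dependence on $\delta$ was found in [SU16] for $\delta\le n^{-1-\Omega(1)}$. Our Gaussian identities are instances of the usual fingerprinting or score identity [DSSUV15, CWZ21]. Padding with zeros is from [BST14], and second-moment bounds on the scores are used for tracing in [ADHLR24]. To our knowledge, the two-level argument is new.

Our upper bound combines known tools: Phased SGD [FKT20], stability [HRS16] and its use for sampling without replacement [NJN19], the noise distribution of [HT10], and amplification [BBG18].

## 2 Preliminaries

**Notation.** The Euclidean unit ball of $\mathbb R^d$ is $\mathcal B$. Logarithms are natural, and $y_+=\max\{y,0\}$. We use $\Delta$, $\epsilon_s$ and $\alpha^*$ as defined above, with $\Delta=d$ when $\delta=0$. The product $s\epsilon_s$ is increasing in $s$.

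A $k\times d$ standard Gaussian matrix $\Xi$ satisfies

$$\mathbb E\|\Xi\|_{\rm op}^2\le3(d+k),\tag{1}$$

because $\|\Xi\|_{\rm op}$ has mean at most $\sqrt d+\sqrt k$ [Ver18, Theorem 7.3.1] and variance at most $1$ by the Gaussian Poincaré inequality.

**Differential privacy.** Two datasets are neighbors if they differ in one record. An algorithm $\mathcal A$ is $(\epsilon,\delta)$-DP if $\Pr[\mathcal A(S)\in F]\le e^\epsilon\Pr[\mathcal A(S')\in F]+\delta$ for all neighbors $S,S'$ and events $F$. It is $\rho$-zCDP if, on neighbors, the Rényi divergence of each order $a>1$ is at most $a\rho$. We use three standard facts.

- *Group privacy.* For datasets differing in $h$ records, $(\epsilon,\delta)$-DP gives the same inequality with parameters $\big(h\epsilon,\ \delta\frac{e^{h\epsilon}-1}{e^\epsilon-1}\big)$.
- *Amplification* [BBG18]. Running an $(\epsilon_s,\delta n/s)$-DP algorithm on $s$ of the $n$ records, sampled without replacement, is $(\epsilon,\delta)$-DP.
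- *Concentrated privacy* [BS16]. Adding standard Gaussian noise to a statistic of sensitivity $\mu$ is $\mu^2/2$-zCDP. Also, $\rho$-zCDP implies $(\rho+2\sqrt{\rho\log(1/\delta)},\delta)$-DP for every $\delta\in(0,1)$.

**First order optimization.** Losses are convex, $1$-Lipschitz and $\beta$-smooth on $\mathbb R^d$. The constraint set $\mathcal W\subseteq\mathcal B$ is closed and convex. For Lipschitz constant $L$ and radius $B$, replace $\alpha$ by $\alpha/(BL)$ and $\beta$ by $\beta B/L$. An algorithm is *$\alpha$-accurate* if its output $w$ satisfies $\mathbb E\mathcal L(w)-\min_{\mathcal W}\mathcal L\le\alpha$ on every input.

A *linear instance* has $\mathcal W=\mathcal B$ and $\ell_i(w)=-\langle w,x_i\rangle$ with $x_i\in\mathcal B$. The excess risk of $w$ is then $\|\bar x\|-\langle w,\bar x\rangle$, where $\bar x=\frac1n\sum_ix_i$.

**Runtime characterization.** A query $(w,i)$ returns $\ell_i(w)$ and $\nabla\ell_i(w)$, and we say that it *reads* record $i$. The running time of an algorithm is its expected number of queries on the worst input. The gradient complexity is the infimum of the running times of $\alpha$-accurate algorithms with the stated privacy guarantee.

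## 3 Smooth optimization under $(\epsilon,\delta)$-differential privacy

Throughout, $c>0$ is a sufficiently small universal constant and $C$ is a sufficiently large one. Call $(\epsilon,\delta)$ *admissible* if

$$\epsilon>0\qquad\text{and}\qquad0\le\delta\le c\min\Big\{1,\ \epsilon,\ \frac1{n\alpha^2}\Big\}.$$

**Theorem 1.** *Let $1/n\le\alpha\le c$, let $s\in[1,n]$, and let $(\epsilon,\delta)$ be admissible. Suppose an $(\epsilon,\delta)$-DP algorithm is $\alpha$-accurate on linear instances, and on each of them reads at most $s$ distinct records in expectation. Then*

$$s\ge c\min\{n,\alpha^{-2}\}\qquad\text{and}\qquad\alpha s\epsilon_s\ge c\sqrt{d\Delta}.$$

The condition $\delta\le c/(n\alpha^2)$ cannot be relaxed by more than a constant factor. Noiseless SGD on $O(\alpha^{-2})$ random records is $\alpha$-accurate and $(0,O(1/(n\alpha^2)))$-DP in every dimension.

The next theorem gives the matching algorithm.

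**Theorem 2.** *Let $\alpha>0$ and $s\in\{1,\dots,n\}$. Assume either (a) $s\ge\alpha^{-2}$ and $\beta\le8\alpha s$, or (b) $s=n$ and $\beta\le\alpha$. There is a $72\alpha$-accurate algorithm that makes at most $s$ queries and has both of the following properties.*

1. *It is $(\epsilon,\delta)$-DP for every pair with $\Delta\ge1$ and $\alpha s\epsilon_s\ge4\sqrt{d\Delta}$.*
2. *It is $2d/(\alpha s)^2$-zCDP.*

We say that $\beta$ is *covered* if $\beta\le\alpha/72$, or if $\beta\le1/\alpha$ and $n\ge(72/\alpha)^2$.

**Corollary 3.** *Let $1/n\le\alpha\le c$, let $\beta$ be covered, and suppose $\alpha$-accuracy is achievable in time $s\in[1,n]$. There is one $O(\alpha)$-accurate algorithm making $O(s)$ queries with the following property. It is $(\epsilon,\delta)$-DP for every admissible pair that is achieved by some $\alpha$-accurate algorithm with running time at most $s$.*

**Corollary 4.** *Let $(\epsilon,\delta)$ be admissible with $\epsilon\le1$, let $C\alpha^*\le\alpha\le c$, and let $\beta$ be covered. The gradient complexity is*

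$$\Theta\left(\min\Big\{n,\frac1{\alpha^2}\Big\}+\frac{\sqrt{d\min\{d,\log(\epsilon/\delta)\}}}{\alpha\log(\alpha/\alpha^*)}\right).$$

Theorem 2 and both corollaries are proved in Appendix B.

**Remark.** The same bounds hold for estimating the mean of $n$ vectors in $\mathcal B$ with expected Euclidean error $\alpha$. Normalizing such an estimate gives a $2\alpha$-accurate solution to the linear instance. In the other direction, a subsampled mean plus the noise of Appendix B.2 has the privacy guarantees of Theorem 2.

### 3.1 Proof of Theorem 1

The first inequality does not use privacy. Lemma 11 in Appendix A proves it with constant $c_0=10^{-6}$.

For the second, Appendix B.1 reduces $\epsilon<1$ to $\epsilon=2$. So assume $\epsilon\ge1$, and put

$$\bar\epsilon=\epsilon+\log(n/s).$$

Both summands are at most $\epsilon_s$, so $\bar\epsilon\le2\epsilon_s$. It suffices to prove the following for a small universal $c_1>0$:

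$$\frac1n\le\alpha\le c_1,\quad\delta\le c_1\min\Big\{1,\frac1{n\alpha^2}\Big\}\qquad\Longrightarrow\qquad\alpha s\bar\epsilon\ge c_1\sqrt{d\Delta}.\tag{2}$$

**Truncating the optimizer.** Permute the input uniformly at random before running the algorithm. This preserves privacy, accuracy and the bound on expected reads. Equivalently, draw a uniform permutation $\pi$, and answer the $k$th distinct index requested with record $\pi(k)$. Let $w=w(S)$ be the output. Set

$$t=\min\{n,\lceil200s\rceil\},\qquad T=\{\pi(1),\dots,\pi(t)\},$$

so that $s\le t\le201s$.

Define $W=w$ if the run reads at most $t$ records, and $W=0$ otherwise. Then $\Pr[W\ne w]\le1/200$ on every input. Given $\pi$ and the algorithm's coins, $W$ depends only on the records in $T$. The vector $W$ need not be private, but it satisfies the following bound.

**Lemma 5.** *Let $S$ be a linear instance and $J\subseteq[n]$. Let $S^\circ$ be $S$ with the records in $J$ set to zero. For every event $F\subseteq\mathcal B\setminus\{0\}$ and every $k\ge0$,*

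$$\Pr\big[W(S)\in F,\ |T\cap J|\le k\big]\le\sum_{0\le h\le k}\binom{|J|}{h}e^{h\epsilon}\,\big(\Pr[w(S^\circ)\in F]+\delta\big).$$

*Proof.* For $H\subseteq J$, let $S^H$ be $S$ with the records in $J\setminus H$ set to zero. Use the same $\pi$ and coins on all inputs. If $T\cap J=H$, then $W(S)=W(S^H)$. Since $0\notin F$,

$$\Pr[W(S)\in F,\ T\cap J=H]\le\Pr[w(S^H)\in F]\le e^{|H|\epsilon}\big(\Pr[w(S^\circ)\in F]+\delta\big).$$

The last step is group privacy, with $e^\epsilon-1\ge1$. Sum over all $H$ with $|H|\le k$. ∎

**Parameters.** Suppose the hypotheses of (2) hold but $\alpha s\bar\epsilon<c_1\sqrt{d\Delta}$. Define

$$D=\max\big\{\bar\epsilon,\ \min\{10^{-12}d,\ \log(1/\delta)\}\big\}.$$

Lemma 11 gives $\alpha s\ge c_0$, so $\bar\epsilon<c_1d/c_0$. Also $\Delta\le\epsilon+\min\{d,\log(1/\delta)\}=O(D)$. Hence, for small $c_1$,

$$1\le\bar\epsilon\le D\le10^{-12}d,\qquad\alpha s\bar\epsilon\le O(c_1)\sqrt{dD}.\tag{3}$$

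We next claim that $n\delta D\le s\bar\epsilon$. Lemma 11 gives $n\delta\le c_1\min\{n,\alpha^{-2}\}\le s$, which settles the case $D=\bar\epsilon$. Otherwise $D\le\log(1/\delta)$, and the claim follows because $x\mapsto x(\epsilon+\log(n/x))$ is increasing on $(0,n]$. Together with (3) and the hypothesis on $\delta$, this yields

$$\alpha n\delta\le O(c_1)\min\big\{1/\alpha,\ \alpha n,\ \sqrt{d/D}\big\}.\tag{4}$$

Now set

$$\gamma=10^6\alpha,\qquad\sigma=10^{-5}\min\big\{1/\gamma,\ \gamma n,\ \sqrt{d/D}\big\},$$

$$p=\sqrt\pi\,\gamma\sigma,\qquad m=\Big\lfloor\frac{\sigma\sqrt{d/D}}{50}\Big\rfloor,\qquad\kappa=\frac{pt}m.$$

Under a square root, $\pi$ always denotes the number. For small enough $c_1$,

$$\sigma\ge10,\qquad p\le1,\qquad\min\{m,pn\}\ge1000\sigma^2,\tag{5}$$

$$7\kappa\bar\epsilon\le D,\qquad pn\delta\le\sigma^2/1000.\tag{6}$$

For (5), each term in the minimum defining $\sigma$ is at least $10^6$, and $m\ge\sigma\sqrt{d/D}/100$. This bound on $m$ also gives $\kappa=O(\alpha s\sqrt{D/d})$, so (3) implies the first part of (6). The second part follows from (4). Finally, $t\ge s$ gives

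$$pne^\epsilon\le m\kappa e^{\bar\epsilon}.\tag{7}$$

**Hard problem instance.** Draw $\theta,z_1,\dots,z_m,\xi_1,\dots,\xi_n$ independently from $N(0,I_d)$. Independently give each record a label $a_i$. It equals $0$ with probability $1-p$, and equals each $j\in[m]$ with probability $p/m$. If $a_i=0$, set $x_i=0$. Otherwise set

$$u_i=\theta+\sigma(z_{a_i}+\xi_i),\qquad x_i=\operatorname{sign}(u_i)/\sqrt d,$$

where the sign is taken coordinatewise. The records with label $j$ form *cluster $j$*.

**Proof notation.** Let $I_j=\{i\in T:a_i=j\}$ for $j\in[m]$, and let $I=\bigcup_jI_j$. The size $K_j=|I_j|$ is binomial with mean $\kappa$. Put $\tau=2\sqrt D$ and

$$Z_j=\langle W,z_j\rangle,\qquad Y_i=\langle W,\xi_i\rangle,\qquad R_j=\sum_{i\in I_j}(Y_i-\tau)_+.$$

Condition on the labels, on $\pi$ and on the coins. Then $W$ is a function of $(u_i)_{i\in I}$. Consider the centered Gaussian vectors

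$$\zeta_0=\sigma\theta-\sum_{j=1}^mz_j,\qquad\zeta_j=z_j-\sum_{i\in I_j}\xi_i\quad(j\in[m]).$$

Each has zero covariance with every $u_i$, $i\in I$. Indeed, the two vectors either share no summand, or share two summands whose contributions are $\sigma I_d$ and $-\sigma I_d$. Each $\zeta_j$ is therefore conditionally independent of $W$. Since $\|W\|\le1$, we obtain

$$\sum_{j=1}^m\mathbb EZ_j=\sigma\,\mathbb E\langle W,\theta\rangle,\qquad\mathbb E\langle W,\zeta_j\rangle^2\le1+\kappa\quad(j\in[m]).\tag{8}$$

**Bounding correlation obtained.** We first use privacy of single records.

**Lemma 6.** $\sum_j\mathbb ER_j\le2m\sqrt D+0.11\,\sigma\sqrt d$.

*Proof.* For $y>0$, let $N(y)=\mathbb E\,|\{i\in I:Y_i>y\}|$. Then $\sum_j\mathbb ER_j=\int_\tau^\infty N(y)\,dy$. We bound $N(y)$ in two ways.

If record $i$ is set to zero, the output is independent of $\xi_i$. Its inner product with $\xi_i$ then exceeds $y$ with probability at most $e^{-y^2/2}$. The event $Y_i>y$ implies $\langle w,\xi_i\rangle>y$. Apply privacy conditionally on the labels and all Gaussian vectors, and then average. This gives

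$$N(y)\le pn\big(e^\epsilon e^{-y^2/2}+\delta\big).$$

Next, let $\Xi$ have rows $\xi_i$, $i\in I$. Then $\sum_{i\in I}Y_i^2\le\|\Xi\|_{\rm op}^2$. The set $I$ is independent of the $\xi_i$ and has expected size $m\kappa$. By (1),

$$N(y)\le3(d+m\kappa)/y^2.$$

Combine the two bounds, using (7) and $\int_0^\infty\min\{a,b/y^2\}\,dy=2\sqrt{ab}$:

$$\sum_j\mathbb ER_j\le m\kappa e^{\bar\epsilon-2D}+2\sqrt{3pn\delta\,(d+m\kappa)}.$$

Since $\kappa,\bar\epsilon\le D$, the first term is at most $mDe^{-D}\le m$. By (5) and (6), $pn\delta\le\sigma^2/1000\le10^{-6}m$. So the second term is at most $0.11\,\sigma\sqrt d+m\sqrt D$. ∎

Privacy of single records alone would allow $Z_j$ to be as large as $\kappa\tau$. The next lemma removes the factor $\kappa$.

**Lemma 7.** *For every $j\in[m]$, we have $\mathbb EZ_j\le4\tau+\mathbb ER_j$.*

*Proof.* Let $q=\Pr[Z_j>\tau]$. We first show that

$$(1+\kappa)\sqrt q\le2.\tag{9}$$

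This is immediate if $\kappa\le1$, so assume $\kappa>1$. Then (6) gives $D>\bar\epsilon$. By the definition of $D$, it follows that $\delta\le e^{-D}$.

Condition on the labels and all Gaussian vectors. Apply Lemma 5 with $J=\{i:a_i=j\}$, $F=\{v\in\mathcal B:\langle v,z_j\rangle>\tau\}$ and $k=4\kappa$. Given the labels, $S^\circ$ is independent of $z_j$. So averaging over the Gaussian vectors bounds $\Pr[w(S^\circ)\in F]$ by $e^{-2D}$.

For the average over labels, (7) gives

$$\mathbb E\binom{|J|}he^{h\epsilon}=\binom nh\Big(\frac{pe^\epsilon}m\Big)^h\le\frac{\kappa^he^{h\bar\epsilon}}{h!}.$$

Hence, by (6),

$$\Pr[Z_j>\tau,\ K_j\le4\kappa]\le2e^{-D}\sum_{h\le4\kappa}\frac{\kappa^he^{h\bar\epsilon}}{h!}\le2e^{\kappa+4\kappa\bar\epsilon-D}\le2e^{-2\kappa}.$$

Also $\Pr[K_j>4\kappa]\le e^{-4\kappa}\,\mathbb Ee^{K_j}\le e^{(e-5)\kappa}\le e^{-2\kappa}$. Thus $q\le3e^{-2\kappa}$, which implies (9).

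To bound $Z_j$ on the event $Z_j>\tau$, we use the second level of the construction. By the definition of $\zeta_j$,

$$Z_j=\sum_{i\in I_j}Y_i+\langle W,\zeta_j\rangle\le K_j\tau+R_j+|\langle W,\zeta_j\rangle|.$$

It follows that, pointwise,

$$Z_j\le\tau+R_j+\mathbf 1[Z_j>\tau]\,\big(K_j\tau+|\langle W,\zeta_j\rangle|\big).$$

Apply Cauchy–Schwarz to the last term, using $\mathbb EK_j^2\le(1+\kappa)^2$, (8), $\tau\ge2$ and (9). Its expectation is at most

$$\sqrt q\,\big((1+\kappa)\tau+\sqrt{1+\kappa}\big)\le\tfrac32\tau(1+\kappa)\sqrt q\le3\tau.\qquad∎$$

**Bounding correlation needed.** We now use accuracy.

**Lemma 8.** $\sum_j\mathbb EZ_j\ge\sigma\sqrt d/2$.

*Proof.* We first show that $\bar x$ is close to $\gamma\theta/\sqrt d$. Fix a coordinate $l$, and let $y_i=\sqrt d\,x_{i,l}$. Then

$$\mathbb E[y_i\mid\theta]=p\operatorname{erf}\big(\theta_l/(2\sigma)\big).$$

Since $|\operatorname{erf}(v)-2v/\sqrt\pi|\le2|v|^3/(3\sqrt\pi)$, this differs from $\gamma\theta_l$ by at most $\gamma|\theta_l|^3/(12\sigma^2)$.

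Given $\theta$, each $y_i$ has variance at most $p$. Two distinct records share a cluster with probability $p^2/m$. Given $\theta$ and any other values of their labels, they are independent. So their covariance given $\theta$ is at most $p^2/m$. Put $r=\bar x-\gamma\theta/\sqrt d$. Using $\mathbb E\theta_l^6=15$ and (5),

$$\mathbb E\|r\|^2\le\frac{15\gamma^2}{144\sigma^4}+\frac{p^2}{pn}+\frac{p^2}m\le\frac{\gamma^2}{100}.$$

Accuracy gives $\mathbb E\langle w,\bar x\rangle\ge\mathbb E\|\bar x\|-\alpha$. Also $\mathbb E\|\theta\|\ge\mathbb E\|\theta\|_1/\sqrt d\ge0.79\sqrt d$. Therefore

$$\frac\gamma{\sqrt d}\,\mathbb E\langle w,\theta\rangle\ge0.79\gamma-2\,\mathbb E\|r\|-\alpha\ge0.58\gamma.$$

By Cauchy–Schwarz, replacing $w$ by $W$ changes $\mathbb E\langle w,\theta\rangle$ by at most $\sqrt{d/200}\le0.08\sqrt d$. The lemma now follows from (8). ∎

**Completing the proof of Theorem 1.** Lemmas 6, 7 and 8, together with $m\sqrt D\le\sigma\sqrt d/50$, give

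$$0.5\,\sigma\sqrt d\le\sum_j\mathbb EZ_j\le10m\sqrt D+0.11\,\sigma\sqrt d\le0.31\,\sigma\sqrt d.$$

This contradiction proves (2). ∎

## 4 Smooth optimization under concentrated privacy

Subsampling does not amplify zCDP in general [BDRS18]. The next result shows that no other method can make use of extra records either, until there are exponentially many. The time needed is, up to constants, the dataset size needed.

**Corollary 9.** *Let $\rho\le1$ and $\alpha\le c$, and let $\beta$ be covered. Suppose $\lambda:=\alpha n\sqrt{\rho/d}$ satisfies $C\le\lambda\le e^{\sqrt{\rho d}}$. The gradient complexity under $\rho$-zCDP is*

$$\Theta\Big(\min\{n,\alpha^{-2}\}+\frac{\sqrt d}{\alpha\sqrt\rho}\Big).$$

*Proof.* For the upper bound, use Theorem 2 with accuracy parameter $\alpha'=\alpha/72$ and $s=\min\{n,\lceil\alpha'^{-2}+\sqrt{2d/\rho}/\alpha'\rceil\}$. Since $\lambda\ge C$, we have $s\ge\sqrt{2d/\rho}/\alpha'$, as required.

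For the lower bound, the hypotheses give $\rho d\ge1$ and $1\le\alpha n\le de^{\sqrt d}\le e^{2d}$. Take $\delta=e^{-Kd}$ and $\epsilon=3\sqrt{K\rho d}$ for a large constant $K$. This pair is admissible, is implied by $\rho$-zCDP, and has $\Delta=d$.

Theorem 1 gives the non-private term. Write $s=x\sqrt{d/\rho}/\alpha$, and assume $x\le1$. Since $\epsilon_s\le\epsilon+\log(n/s)$ and $n/s=\lambda/x$, the theorem also gives

$$cd\le\alpha s\epsilon_s\le xd\,\big(3\sqrt K+1+\log(1/x)\big).$$

Hence $x=\Omega(1)$. ∎

## 5 Optimization with unlimited running time

**Corollary 10.** *Let $0<\epsilon\le1$ and $0\le\delta\le c\epsilon$. The minimax excess risk of $(\epsilon,\delta)$-DP algorithms on linear instances is*

$$\Theta\left(\min\Big\{1,\ \frac{\sqrt{d\min\{d,\log(\epsilon/\delta)\}}}{n\epsilon},\ \frac1{\sqrt{n\delta}}\Big\}\right).$$

*Proof.* The three upper bounds come from a fixed output, Theorem 2(b), and the normalized mean of $\lfloor n\delta\rfloor$ random records.

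Conversely, suppose risk $\alpha_0$ is achievable. Lemma 12 with $r=1$ gives $\alpha_0\ge1/(3n)$. Put $\alpha=3\alpha_0$. If $\alpha>c$ or $\delta>c/(n\alpha^2)$, we are done. Otherwise Theorem 1 with $s=n$ gives $\alpha\ge c\alpha^*$. ∎

Taking $\epsilon=\delta/c$ gives the lower bound $\Omega(\min\{1,\sqrt d/(n\delta),1/\sqrt{n\delta}\})$ for $(0,\delta)$-DP with $\delta\le c$. This notion is total variation stability, and the bound matches the rates achieved in [UMRRA21].

## References

- [ADHLR24] I. Attias, G. K. Dziugaite, M. Haghifam, R. Livni, D. Roy. Information complexity of stochastic convex optimization. ICML 2024.
- [BBG18] B. Balle, G. Barthe, M. Gaboardi. Privacy amplification by subsampling: tight analyses via couplings and divergences. NeurIPS 2018.
- [BDRS18] M. Bun, C. Dwork, G. Rothblum, T. Steinke. Composable and versatile privacy via truncated CDP. STOC 2018.
- [BFGM24] J. Blocki, H. Fichtenberger, E. Grigorescu, T. Mukherjee. Differential privacy and sublinear time are incompatible sometimes. arXiv:2407.07262.
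- [BS16] M. Bun, T. Steinke. Concentrated differential privacy: simplifications, extensions, and lower bounds. TCC 2016.
- [BST14] R. Bassily, A. Smith, A. Thakurta. Private empirical risk minimization. FOCS 2014.
- [BUV14] M. Bun, J. Ullman, S. Vadhan. Fingerprinting codes and the price of approximate differential privacy. STOC 2014.
- [CWZ21] T. T. Cai, Y. Wang, L. Zhang. The cost of privacy. Annals of Statistics, 2021.
- [DPI26] Lower bounds for memorization, privacy and replicability from not-so-strong data processing inequalities. arXiv:2612.46744.
- [DSSUV15] C. Dwork, A. Smith, T. Steinke, J. Ullman, S. Vadhan. Robust traceability from trace amounts. FOCS 2015.
- [DSWZ23] I. Dinur, U. Stemmer, D. Woodruff, S. Zhou. On differential privacy and adaptive data analysis with bounded space. arXiv:2302.05707.
- [ELM26] A. Epasto, X. Lyu, P. Manurangsi. Keeping a secret requires a good memory. arXiv:2602.12209.
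- [FKT20] V. Feldman, T. Koren, K. Talwar. Private stochastic convex optimization: optimal rates in linear time. STOC 2020.
- [HRS16] M. Hardt, B. Recht, Y. Singer. Train faster, generalize better. ICML 2016.
- [HT10] M. Hardt, K. Talwar. On the geometry of differential privacy. STOC 2010.
- [MN25] M. Menart, A. Nikolov. On the gradient complexity of private optimization with private oracles. arXiv:2511.13999.
- [NJN19] D. Nagaraj, P. Jain, P. Netrapalli. SGD without replacement: sharper rates for general smooth convex functions. ICML 2019.
- [SU16] T. Steinke, J. Ullman. Between pure and approximate differential privacy. Journal of Privacy and Confidentiality, 2016.
- [UMRRA21] E. Ullah, T. Mai, A. Rao, R. Rossi, R. Arora. Machine unlearning via algorithmic stability. COLT 2021.
- [Ver18] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

## Appendix A. Supplementary lemmas

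Both lemmas are standard. A version of the first appears in [MN25].

**Lemma 11.** *Let $\alpha\le1/10$ and $s\in[1,n]$. If an $\alpha$-accurate algorithm for linear instances reads at most $s$ records in expectation, then $s\ge10^{-6}\min\{n,\alpha^{-2}\}$.*

*Proof.* Define $t$, $T$ and $W$ as in Section 3.1. Let $\gamma=\max\{10\alpha,n^{-1/2}\}$, and let $b$ be a uniform sign. Given $b$, draw the records independently from $\{\pm e_1\}$ with mean $b\gamma e_1$. We identify vectors with their first coordinates.

We have $\mathbb E|\bar x|\ge\gamma$ and $\mathbb E\bar x^2\le2\gamma^2$. By accuracy and Cauchy–Schwarz,

$$\mathbb E[W\bar x]\ge\gamma-\alpha-\gamma\sqrt{2/200}\ge0.8\gamma.$$

Given $b$, the records in $T$ have KL divergence at most $t\gamma^2$ from uniform signs. Pinsker's inequality gives $|\mathbb E[bW]|\le\gamma\sqrt{2t}$. Splitting $\bar x$ into the records inside and outside $T$,

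$$\mathbb E[W\bar x]\le\frac{\gamma t+\sqrt t}n+\gamma^2\sqrt{2t}.$$

Put $y=\gamma\sqrt t$. Since $1/n\le\gamma^2$, the two bounds give $0.8\le y^2+(1+\sqrt2)y$, so $y\ge1/4$. Thus $201s\ge t\ge\min\{n,\alpha^{-2}\}/1600$. ∎

**Lemma 12.** *If an $(\epsilon,\delta)$-DP algorithm is $\alpha$-accurate on linear instances, then $1-\alpha n/r\le r(1-e^{-\epsilon}+\delta)$ for every $r\in[n]$.*

*Proof.* Consider the datasets with $r$ copies of $e_1$ and of $-e_1$, each padded with zeros. By accuracy, the expected first coordinates of the two outputs differ by at least $2-2\alpha n/r$. So the outputs have total variation distance at least $1-\alpha n/r$. On neighbors this distance is at most $1-e^{-\epsilon}+\delta$. Apply the triangle inequality. ∎

## Appendix B. Supplement to Section 3

### B.1 Theorem 1 for $\epsilon<1$

Lemma 12 with $r=\lceil2\alpha n\rceil\le3\alpha n$ gives $1/2\le6\alpha n\epsilon$. Let $g=\lceil1/\epsilon\rceil$ and $n'=\lfloor n/g\rfloor$. Since $\alpha\le c$, we have $n\ge g$. It follows that $gn'\ge n/2$ and $n\epsilon/4\le n'\le n\epsilon$.

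Given $n'$ records, copy each one $g$ times, pad with zeros, and run the original algorithm. The new algorithm has three properties.

- It is $2\alpha$-accurate. In particular it is $\alpha'$-accurate for $\alpha'=48\alpha\ge1/n'$.
- It reads at most $s'=\min\{s,n'\}$ distinct records in expectation.
- It is $(2,\delta')$-DP for $\delta'=\delta(e^2-1)/(e^\epsilon-1)\le7\delta/\epsilon$, because $g\epsilon\le2$.

The pair $(2,\delta')$ has the same $\Delta$ as $(\epsilon,\delta)$. Moreover, $\alpha'$, $\delta'$ and $n'\alpha'^2\delta'$ are all $O(c)$. So (2) applies when $c$ is small. Using $2+\log y\le4\log(1+y)$ for $y\ge1$, and $n'\le n(e^\epsilon-1)$,

$$c_1\sqrt{d\Delta}\le\alpha's'\big(2+\log(n'/s')\big)\le4\alpha's'\epsilon_{s'}\le192\,\alpha s\epsilon_s.\qquad∎$$

### B.2 Proof of Theorem 2

If $\alpha\ge1$, a fixed output suffices, so assume $\alpha<1$. Let $\nu$ be the sum of two independent vectors. The first is drawn from $N(0,I_d/d)$, and the second has density proportional to $e^{-d\|y\|}$. Then $\mathbb E\|\nu\|^2=1+(d+1)/d\le3$. Fix $w_0\in\mathcal W$, and let $w^*$ minimize $\mathcal L$ over $\mathcal W$.

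In case (b), output a minimizer of $\langle\nabla\mathcal L(w_0)+\alpha\nu,\,w\rangle$ over $w\in\mathcal W$. In case (a), use the following algorithm.

> **Algorithm 1** (Phased SGD without replacement)
>
> 1. Draw a uniform permutation $\pi$ of $[n]$. Set $\eta=1/(\alpha s)$ and $P=\lfloor\log_2s\rfloor$.
> 2. For $r=1,\dots,P$:
>    - Starting from $w_{r-1}$, take one projected gradient step of size $\eta_r=4^{-r}\eta$ on each of the next $s_r=\lfloor2^{-r}s\rfloor$ losses in the order $\pi$.
>    - Let $\bar w_r$ be the average of the $s_r$ points queried.
>    - Set $w_r=\Pi_{\mathcal W}(\bar w_r+4^{-r}\nu_r)$, where $\nu_r$ is a fresh copy of $\nu$.
> 3. Output $w_P$.

**Stability.** Since $\eta_r\le2/\beta$, every projected gradient step is nonexpansive [HRS16]. Fix $\pi$ and the noise, and change one loss used in phase $r$. Then $\bar w_r$ moves by at most $2\eta_r$, and so does $w_P$.

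**Accuracy.** In case (b), smoothness and convexity give

$$\mathcal L(w)-\mathcal L(w^*)\le\langle\nabla\mathcal L(w_0),w-w^*\rangle+2\beta\le2\alpha\|\nu\|+2\beta.$$

The expectation of the right side is at most $6\alpha$.

In case (a), the algorithm uses fewer than $s\le n$ losses, so it never uses $f=\ell_{\pi(n)}$. Put $\bar w_0=w^*$, and let $v_k$ be the point at which $\ell_{\pi(k)}$ is queried. The regret bound for online gradient descent gives

$$\frac1{s_r}\sum_{k\text{ in phase }r}\big(\ell_{\pi(k)}(v_k)-\ell_{\pi(k)}(\bar w_{r-1})\big)\le\frac{\|w_{r-1}-\bar w_{r-1}\|^2}{2\eta_rs_r}+\frac{\eta_r}2.$$

Both $v_k$ and $\bar w_{r-1}$ depend only on $\pi(1),\dots,\pi(k-1)$ and the noise. So replacing $\ell_{\pi(k)}$ by $f$ does not change the expectation of the left side. We also have $\mathbb E\|w_{r-1}-\bar w_{r-1}\|^2\le64\cdot16^{-r}$ and $2\eta_rs_r\ge8^{-r}/\alpha$. By convexity,

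$$\mathbb E[f(\bar w_r)-f(\bar w_{r-1})]\le64\alpha\,2^{-r}+\eta_r/2.$$

Sum over $r$, and use $\mathbb Ef(w^*)=\mathcal L(w^*)$ and $\mathbb E\|w_P-\bar w_P\|\le7/s^2$. This gives

$$\mathbb Ef(w_P)-\mathcal L(w^*)\le64\alpha+\eta/6+7/s^2.$$

Swapping $\pi(k)$ with $\pi(n)$ changes at most one loss that the algorithm uses. By stability, $\mathbb E\ell_{\pi(k)}(w_P)\le\mathbb Ef(w_P)+\eta/2$ for every $k$. Averaging over $k\in[n]$ gives the same bound on $\mathbb E\mathcal L(w_P)$. Since $\eta\le\alpha$ and $s^{-2}\le\alpha$, the excess risk is at most $72\alpha$.

**Privacy.** Consider two neighboring sequences of $s$ losses. In case (a), condition on the phases before the one that uses the differing loss. In both cases, the two outputs are then the same post-processing of $\nu$ and of $\nu+v$, for some $v$ with $\|v\|\le2/(\alpha s)$.

The second component of $\nu$ gives pure privacy with parameter $2d/(\alpha s)$. The first component gives the guarantees of a Gaussian mechanism with sensitivity $\mu=2\sqrt d/(\alpha s)$. In particular it gives $\mu^2/2$-zCDP. Averaging over shared randomness preserves Rényi divergence bounds, which proves the second claim.

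For the first claim, by amplification it suffices to prove $(\epsilon_s,\delta_s)$-DP on the sample, where $\delta_s=\delta n/s$. If $\Delta=d$, this follows from $2d/(\alpha s)\le\epsilon_s$.

Otherwise $\delta_s=(e^{\epsilon_s}-1)e^{-\Delta}$, and we may assume $\delta_s<1$. Then $\epsilon_s\le2\Delta$, so

$$\mu\le\frac{\epsilon_s}{2\sqrt\Delta}\le\sqrt\Delta,\qquad a:=\frac{\epsilon_s}\mu-\frac\mu2\ge\frac32\sqrt\Delta.$$

The privacy loss of the Gaussian mechanism is $X=\mu^2/2+\mu G$, with $G\sim N(0,1)$. Its smallest additive parameter at level $\epsilon_s$ is

$$\mathbb E(1-e^{\epsilon_s-X})_+\le\mu\,\mathbb E(G-a)_+\le\mu e^{-a^2/2}\le\epsilon_se^{-\Delta}\le\delta_s.\qquad∎$$

### B.3 Proofs of Corollaries 3 and 4

*Proof of Corollary 3.* Use Theorem 2 with $\alpha'=4\alpha/c$ and $s'=\min\{n,\lceil s/c\rceil\}$. Lemma 11 gives $s'\ge\min\{n,\alpha^{-2}\}$. Since $\beta$ is covered, case (a) applies when $n\ge\alpha^{-2}$, and case (b) applies otherwise.

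Suppose a competitor achieves an admissible pair $(\epsilon,\delta)$. Then $\Delta\ge1$, and Theorem 1 gives

$$\alpha's'\epsilon_{s'}\ge(4/c)\,\alpha s\epsilon_s\ge4\sqrt{d\Delta}.$$

So our algorithm achieves the same pair. ∎

*Proof of Corollary 4.* Let $N=\sqrt{d\Delta}/\alpha$ and $\lambda=\alpha/\alpha^*=n\epsilon/N$. Note that $\alpha\ge1/n$, $N\le n$ and $\epsilon\le e^\epsilon-1\le2\epsilon$.

For the lower bound, we may assume that the running time $s$ is at most $n$. Write $s=xN$. Theorem 1 gives the non-private term, and also

$$c\le x\log(1+2\lambda/x)\le x\log\lambda+x\log(1+2/x)\le x\log\lambda+\sqrt{2x}.$$

Hence $x=\Omega(1/\log\lambda)$.

For the upper bound, let $x=288/\log\lambda$, which is at most $1$ because $\lambda\ge C$. Use Theorem 2 with $\alpha'=\alpha/72$ and $s=\min\{n,\lceil\alpha'^{-2}+xN\rceil\}$. One of its two cases applies because $\beta$ is covered. Since $s\ge xN$,

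$$\alpha's\epsilon_s\ge\alpha'xN\log(1+\lambda/x)\ge288\,\alpha'N=4\sqrt{d\Delta}.\qquad∎$$
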